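# Self-confirming critics in adaptive dynamic programming with Lyapunov function constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work examines whether online adaptive dynamic programming (ADP), with a Lyapunov function constraint and no probing noise, becomes nearly optimal once the actor and critic problems are solved accurately. This can fail even if the critic can represent the optimal value function and its Gram matrix is positive definite on every time window (though not uniformly in time). A planar nonlinear system with two inputs is constructed on which the exact scheme, started with data from a nominal controller, reproduces that controller forever with zero Bellman error. This holds for every nonzero initial state and every real-analytic critic containing the quadratic forms. Outside the unit disc, the cost exceeds the optimum by any prescribed factor. For stabilizable linear-quadratic problems and polynomial critics of degree $D\ge2$, a bounded greedy trajectory with zero Bellman error is optimal if it excites all monomials up to degree $2D-2$. For every $D\ge3$, examples with stable uncontrollable modes show that degree $2D-3$ is not enough. The losses persist under sufficiently small optimization errors.

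## I. Introduction

Let a plant with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$ be described by
$$\dot x=f(x)+g(x)u,\qquad x(0)=x_0, \tag{1}$$
and let its performance be measured by
$$C=\int_0^\infty r(x,u)\,dt,\qquad r(x,u)=x^\top Qx+\|u\|^2, \tag{2}$$
with $Q$ positive definite. The least cost $H^*(x_0)$ is characterized by the Hamilton-Jacobi-Bellman (HJB) equation. In online ADP, a *critic* fits a parametrized function to this equation along the measured trajectory, and an *actor* applies the input that is greedy for the fitted function.

Göhrt, Osinenko and Streif [1] restrict the actor by the decay condition of a known Lyapunov function. Under an excitation assumption, their actor and critic problems are strongly convex, and gradient flows are proposed to track the two minimizers. A simulation indicates an improvement over the nominal controller. The natural next step would be to pass from accurate tracking to near-optimality, or at least to a guaranteed improvement. For linear plants and quadratic critics, policy iteration has such guarantees [2], also when it is run along one trajectory [3]. For nonlinear plants, excitation and rank conditions on the critic regressor are the usual hypotheses [4], [5].

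Several ways in which a small Bellman error can mislead are known. The closest idea is due to Fairbank [6], who observed that correct values along one trajectory leave the value gradient undetermined, so that learning without exploration may stop at a suboptimal trajectory. In [7], incomplete data leave infinitely many solutions of the Bellman equation. Closed-loop non-identifiability has a similar effect in adaptive control [8]. In [9], a unique residual minimizer gives a poor policy, but the critic cannot represent the optimal value function. The extra Riccati solutions studied in [10] are not stabilizing, and a positive definite critic is proposed there to exclude them. These works leave open whether a fit is optimal when it is unique, exact and stabilizing, and the critic contains $H^*$.

The present work shows that it need not be. The contributions are as follows.

- On a planar nonlinear plant, such a fit can be positive definite and arbitrarily suboptimal. No enlargement of the critic by real-analytic features helps (Theorem 1).
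- A deterministic law that reads the model only at visited states cannot improve on the nominal controller for this plant without doing worse than the nominal controller for another (Theorem 2).
- For stabilizable linear plants and critics of degree $D\ge3$, the order of excitation that certifies optimality is exactly $2D-2$ in the worst case. The lower bound allows $N$ pooled trajectories in dimension $4N+2$ (Theorems 3 and 4).
- The examples survive small errors, and the scheme can be arbitrarily worse than a nearly optimal nominal controller (Theorem 5 and Corollary 1).

The plants are built by converse optimality [11]. The Lyapunov function is a multiple of $H^*$ and admits the optimal controller, so the losses do not come from a restrictive constraint.

Sections II and III fix the notation and the question. Section IV contains the results with their proofs, and Section V works out an example.

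## II. Preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$, and $W_x$ is the gradient of $W$. The functions $f,g$ are continuously differentiable and $f(0)=0$. The following is a special case of the stabilizability assumption of [1].

**Assumption 1.** A continuously differentiable nominal controller $v$ and positive definite quadratic forms $V,k$ are given such that $z(x,v(x))\le0$ for all $x$, where
$$z(x,u):=V_x^\top(f+gu)+k .$$

The critic is $w^\top\varphi(x)$ with $w\in\mathbb R^d$. Throughout, the components of the regressor $\varphi$ are real-analytic on $\mathbb R^n$, linearly independent and zero at the origin.

**Definition 1 (Excitation).** Trajectories $x^1,\dots,x^N$ on $[0,\infty)$ *excite* $\varphi$ if
$$\sum_{l=1}^N\int_{I_l}\dot\varphi(x^l)\,\dot\varphi(x^l)^\top dt$$
is positive definite for all compact intervals $I_1,\dots,I_N$ of positive length. They are *exciting of order $K$* if they excite the vector of all monomials of degrees $1,\dots,K$.

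A polynomial of degree at most $K$ that vanishes along trajectories exciting of order $K$ is therefore zero.

**Remark 1.** For $N=1$, Definition 1 gives the excitation assumption of [1] on every finite horizon, at a level that depends on the horizon. A level uniform over all times is incompatible with finite cost. Indeed, along a bounded trajectory $\|\dot\varphi\|^2$ is at most a constant times $r$, so $C<\infty$ forces the Gram matrix of a moving window to tend to zero.

For a continuously differentiable $W$, define the HJB residual
$$\mathcal H_W(x):=W_x^\top f+x^\top Qx-\tfrac14\|g^\top W_x\|^2 .$$
Completing the square gives, along any trajectory,
$$\dot W+r=\mathcal H_W+\|u+\tfrac12g^\top W_x\|^2. \tag{3}$$
The input $u=-\frac12g^\top W_x$ is called *greedy* for $W$.

Suppose $W$ is a positive definite quadratic form and $\mathcal H_W\equiv0$. A trajectory of finite cost approaches zero along a sequence of times, so (3) yields
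$$C=W(x_0)+\int_0^\infty\|u+\tfrac12g^\top W_x\|^2dt . \tag{4}$$
The greedy trajectory has finite cost, since $\dot W=-r$ on it. Hence $H^*=W$, and the greedy trajectory is the only optimal one.

## III. Problem statement

Fix a window length $T>0$, a slack $\gamma>0$ and a convex, twice continuously differentiable barrier function $B$ on the negative reals. The Bellman error is
$$\Lambda(x,u,w):=w^\top\dot\varphi+r(x,u),$$
where $\dot\varphi$ is evaluated by (1). The scheme of [1] tracks the minimizers
$$w^*(t)\in\arg\min_{w}\int_{t-T}^t\Lambda^2(x(\tau),u(\tau),w)\,d\tau, \tag{5}$$
$$u^*(t)=\arg\min_u\ \Lambda(x(t),u,w(t))+\mu(t)B\big(z(x(t),u)-\gamma\big). \tag{6}$$
For $\mu=0$, problem (6) is read as minimization of $\Lambda$ subject to $z\le\gamma$. Unless stated otherwise, the first window $[0,T)$ is filled by the nominal controller.

**Definition 2 (Accurate run).** A run on $[0,t_1]$ with a bounded measurable input is *$\varepsilon$-accurate* if
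$$\|w-w^*\|\le\varepsilon,\qquad \|u-u^*\|\le\varepsilon,\qquad 0\le\mu\le\varepsilon\qquad\text{on }[T,t_1].$$
It is *exact* if $\varepsilon=0$.

No particular update rule is prescribed. The definition asks for more than the asymptotic tracking sought in [1].

**Definition 3 (Self-confirming critic).** A function $W=\bar w^\top\varphi$ is *self-confirming* on trajectories $x^1,\dots,x^N$ if

1. their inputs are greedy for $W$ and satisfy $z\le0$ at all times,
2. $\mathcal H_W$ vanishes along them,
3. they excite $\varphi$.

The term is borrowed from game theory [12]. By the first condition, the trajectories tend to zero exponentially. By (3), the Bellman error is zero, so $W$ equals the true remaining cost along them. For $N=1$, the weight $\bar w$ is the unique solution of (5), and the applied input is the unique solution of (6) with $\mu=0$. The trajectory is thus an exact run for every $T$ and $\gamma$. For $N>1$, the same holds when the losses (5) of the trajectories are added.

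The question is whether a self-confirming critic must equal $H^*$ when $H^*$ lies in the span of $\varphi$.

## IV. Constructions and analysis

### A. Nonlinear plants

Fix an irrational $b>1$ and define $c:(0,\infty)\to(1,b)$ by
$$\rho^{2(b-1)}=\frac{c(\rho)-1}{(b-c(\rho))^b}. \tag{7}$$
As a function of $c$, the right-hand side is analytic, has a positive derivative and maps $(1,b)$ onto $(0,\infty)$. Hence $c$ is analytic and increasing. At $\rho=1$ one has $b-c<b^{1/b}<2$, so
$$c(\rho)>b-2\qquad\text{for }\rho\ge1. \tag{8}$$
Define $\theta(\rho)\in(0,\pi/4)$ by $2b\sin^2\theta=c-1$, and put $Sx:=(-x_2,x_1)^\top$. With $c$ and $\theta$ evaluated at $\rho=\|x\|$, let
$$f=(1+b)\tan\theta\;Sx,\qquad g=Q=I,\qquad v=-c\,x-b\sin(2\theta)\,Sx, \tag{9}$$
and $f(0)=v(0)=0$. The plant is an undamped oscillator whose frequency depends on its amplitude.

**Theorem 1.** *The data (9) satisfy Assumption 1 with $V=k=H^*=\|x\|^2$, and the optimal controller also satisfies $z\le0$. For every $x_0\ne0$ there is a positive definite quadratic form $W$ that is self-confirming on the nominal trajectory from $x_0$, for every real-analytic regressor whose span contains the quadratic forms. The cost of this trajectory is*
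$$C=c(\|x_0\|)\,H^*(x_0).$$
*In particular, $C>(b-2)H^*(x_0)$ whenever $\|x_0\|\ge1$.*

*Proof.* Logarithmic differentiation of (7) and of $2b\sin^2\theta=c-1$ gives
$$\rho c'=\frac{2(c-1)(b-c)}{c},\qquad \rho\theta'=\frac{b-c}{c}\tan\theta. \tag{10}$$
Thus $\theta$ and $\rho\theta'$ tend to zero with $\rho$. The coefficients of $x$ and $Sx$ in $f$ and in $v+x$ are smooth functions of $\theta$ that vanish at $\theta=0$. Hence $f$ and $v+x$ are continuously differentiable, with zero Jacobian at the origin. Elsewhere they are analytic.

Since $x^\top f=0$, the function $\|x\|^2$ has zero HJB residual. It therefore equals $H^*$, and $u=-x$ is optimal. Moreover, $z(x,-x)=-\rho^2$ and $z(x,v)=(1-2c)\rho^2\le0$.

Under the nominal controller, $\dot\rho=-c\rho$. The polar angle of $x$ has the derivative
$$(1+b)\tan\theta-b\sin2\theta=(1+b-2b\cos^2\theta)\tan\theta=(c-b)\tan\theta .$$
By (10), this is also the time derivative of $\theta(\rho(t))$. The data and the hypotheses on $\varphi$ are invariant under rotations, so coordinates can be chosen in which
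$$x(t)=\rho\,(\cos\theta,\ \sin\theta)^\top\qquad\text{for all }t\ge0. \tag{11}$$

In these coordinates, set $W:=\|x\|^2+2bx_2^2$ and $e_2:=(0,1)^\top$. Along (11), one has $x_2e_2=\sin^2\theta\;x+\sin\theta\cos\theta\;Sx$, and therefore
$$-\tfrac12W_x=-x-2bx_2e_2=v(x).$$
So the nominal input is greedy for $W$. At an arbitrary point of the plane,
$$\mathcal H_W=4b\,x_2\,\eta(x),\qquad \eta(x):=(1+b)(x_1\tan\theta-x_2). \tag{12}$$
This vanishes along (11). Consequently, $C=W(x_0)=c(\|x_0\|)\|x_0\|^2$.

It remains to verify excitation. Along the trajectory,
$$\dot x_2/x_2=-c+\dot\theta\cot\theta=-b,$$
so $x_2=x_2(0)e^{-bt}$ with $x_2(0)>0$. Also $\rho\le\rho(0)e^{-t}$, and (7) gives $c-1\le(b-1)^b\rho^{2(b-1)}$. Thus $c-1$ is integrable in time, and $e^t\rho$ has a positive limit. Since $\theta\to0$, the function $e^tx_1$ has the same limit.

Suppose $\Psi=w^\top\varphi$, with $w\ne0$, is constant along the trajectory on some interval. The trajectory is analytic in $t$ and tends to zero, so $\Psi(x(t))=\Psi(0)=0$ for all $t$.

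Each monomial $x_1^ix_2^j$ is asymptotic to a positive multiple of $e^{-(i+bj)t}$. These rates are distinct because $b$ is irrational, and only finitely many lie below any bound. Let $\lambda$ be the least rate among the nonzero Taylor terms of $\Psi$ at the origin. The Taylor remainder of an order greater than $\lambda$ is $o(e^{-\lambda t})$. Hence $e^{\lambda t}\Psi(x(t))$ has a nonzero limit, which is a contradiction. ∎

In particular, these trajectories are exciting of every order.

### B. Information analysis

One may try to repair the scheme by changing the loss (5). The next result limits what any such change can achieve.

Fix $g=Q=I$, $V=k=\|x\|^2$ and $x_0\in\mathbb R^2\setminus\{0\}$. A control law assigns an input signal to each pair $(f,v)$. Call it *trajectory-based* if it assigns the same input to two pairs whenever they agree along the trajectory produced for one of them. This formalizes a deterministic law that reads $f$ and $v$ only at visited states, as (5) and (6) do.

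**Theorem 2.** *Suppose a trajectory-based law costs no more than the nominal controller from $x_0$, for every pair $(f,v)$ that satisfies Assumption 1 and has a quadratic optimal value function. Then, for the pair (9), the law has cost exactly $c(\|x_0\|)H^*(x_0)$.*

*Proof.* In the coordinates (11), define the continuously differentiable functions
$$\tilde f:=f-\frac{2b}{1+2b}\,\eta\,e_2,\qquad \tilde v:=v+f-\tilde f .$$
The nominal closed loop is unchanged, so Assumption 1 holds. The two pairs agree along (11), where $\eta=0$.

Since $W_x^\top(\tilde f-f)=-4bx_2\eta$, equation (12) shows that the HJB residual of $W$ for the plant $\tilde f$ is identically zero. By (4), $W$ is the optimal value function of this plant, and (11) is its only optimal trajectory from $x_0$.

The controller $\tilde v$ generates (11), so the law must generate (11) for $(\tilde f,\tilde v)$ as well. It then applies the same input for $(f,v)$. ∎

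### C. Excitation analysis for linear plants

Now let $f=Ax$ and let $g=G$ be constant. In this case a finite order of excitation certifies a polynomial critic.

**Theorem 3.** *Let $(A,G)$ be stabilizable, let $D\ge2$, and let $W$ be a polynomial of degree at most $D$ with $W(0)=0$. Suppose $\mathcal H_W$ vanishes along finitely many bounded trajectories that are greedy for $W$ and exciting of order $2D-2$. Then $W=H^*$.*

*Proof.* Write $H^*=x^\top Px$, where $P$ is the stabilizing solution of the algebraic Riccati equation. Put $\bar A:=A-GG^\top P$ and $E:=W-H^*$. Then
$$\mathcal H_W=E_x^\top\bar Ax-\tfrac14\|G^\top E_x\|^2 .$$
This polynomial has degree at most $2D-2$, so it is zero by excitation. Taking its gradient gives
$$E_{xx}\big(\bar Ax-\tfrac12GG^\top E_x\big)=-\bar A^\top E_x .$$
The bracket equals $\dot x$ under the greedy input. Hence $\frac{d}{dt}E_x=-\bar A^\top E_x$ along each trajectory.

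The matrix $\bar A$ is Hurwitz and $E_x(x(t))$ is bounded, so $E_x(x(t))=0$. The components of $E_x$ have degree at most $D-1$, and a second use of excitation gives $E_x\equiv0$. Since $E(0)=0$, the claim follows. ∎

For $D=2$, the required order equals the degree of the critic. For $D\ge3$ it is larger, and it will now be shown that it cannot be lowered. Set
$$\lambda_1=1,\quad\lambda_2=\sqrt2,\quad a_1=2\lambda_2-\lambda_1,\quad a_2=2\lambda_1-\lambda_2,$$
$$\alpha=\frac1{2(\lambda_2-\lambda_1)},\qquad\beta_1=\alpha-\frac1{4\lambda_2},\qquad\beta_2=\alpha+\frac1{4\lambda_1}.$$
All these constants exceed $1/2$. For $\xi_i(t)=\xi_i(0)e^{-\lambda_it}$ with $\xi_i(0)\ne0$, define
$$y_1=\alpha\xi_1+\beta_1\frac{\xi_2^2}{\xi_1},\qquad y_2=-\alpha\xi_2-\beta_2\frac{\xi_1^2}{\xi_2}. \tag{13}$$

**Lemma 1.** *The signals (13) have the following properties.*

*(a) $\dot y_i=-a_iy_i+\xi_i$ and $-2y^\top\xi=\sum_i\xi_i^2/(2\lambda_i)$.*

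*(b) Every $y(0)$ with two nonzero entries arises from some $\xi(0)$, and $-2y^\top\xi\ge\min\{y_1^2,y_2^2\}/27$.*

*(c) If polynomials $P_0,P_1,P_2$ satisfy $P_0(y)+\xi_1P_1(y)+\xi_2P_2(y)=0$ for all $t\ge0$, then they are all zero.*

*Proof.* (a) The quotients in (13) decay at the rates $a_1$ and $a_2$. Also $\alpha(a_1-\lambda_1)=-\alpha(a_2-\lambda_2)=1$. This gives the differential equations. The second identity follows from
$$y^\top\xi=(\alpha-\beta_2)\xi_1^2+(\beta_1-\alpha)\xi_2^2 .$$

(b) With $\sigma:=\xi_2/\xi_1$, one has
$$y_1=\xi_1(\alpha+\beta_1\sigma^2),\qquad y_2=-\xi_2(\alpha+\beta_2\sigma^{-2}),$$
$$\frac{y_2}{y_1}=R(\sigma):=-\frac{\alpha\sigma^2+\beta_2}{\sigma(\alpha+\beta_1\sigma^2)} .$$
The function $R$ is odd and maps $(0,\infty)$ onto $(-\infty,0)$. So one can solve first for $\sigma$ and then for $\xi_1$.

Since $\alpha+\beta_i<3$, one has $|y_1|\le3|\xi_1|$ if $|\sigma|\le1$, and $|y_2|\le3|\xi_2|$ otherwise. The bound follows from (a) and $2\lambda_i<3$.

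(c) The expression is a Laurent polynomial in $\xi_1,\xi_2$. Distinct Laurent monomials are exponentials with distinct rates, so this Laurent polynomial is zero.

Since $y$ is homogeneous of degree one in $\xi$, each homogeneous part vanishes separately. The constant part gives $P_0(0)=0$. It thus suffices to treat $P_0$ homogeneous of degree $j\ge1$ and $P_1,P_2$ homogeneous of degree $j-1$. Division by $\xi_1y_1^{j-1}$ gives the identity of rational functions
$$(\alpha+\beta_1\sigma^2)P_0(1,R)+P_1(1,R)+\sigma P_2(1,R)=0. \tag{14}$$
The numerator and denominator of $R$ are coprime, because $\beta_2\ne0$ and
$$\beta_1\beta_2-\alpha^2=\frac1{16\lambda_1\lambda_2}\ne0 .$$
So $R$ has degree three, and all but finitely many complex values of $R$ have three distinct preimages. For each such value, (14) is a polynomial in $\sigma$ of degree at most two with three roots. Its coefficients vanish. Hence each $P_i(1,\cdot)$ has infinitely many zeros, and $P_i=0$. ∎

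**Theorem 4.** *Let $D\ge3$, $N\ge1$ and $0<p\le1/2$, and let $\varphi$ consist of all monomials of degrees $1,\dots,D$. There is a linear-quadratic problem with $n=4N+2$, $m=2$, diagonal Hurwitz $A$ and $H^*=p\|x\|^2$ that has the following properties.*

*(a) Assumption 1 holds with $V=\|x\|^2$ and the optimal controller.*

*(b) For almost every $N$-tuple of initial states, some critic is self-confirming on trajectories from these states, and the trajectories are exciting of order $2D-3$.*

*(c) Each of these trajectories has cost*
$$C\ge H^*(x(0))+\tfrac1{27}\min\{x_1(0)^2,x_2(0)^2\}.$$

The bound on the excess cost does not depend on $p$, so the ratio $C/H^*$ is unbounded as $p\to0$.

*Proof.* Put $\kappa:=D-1$. For $i=1,2$ and $j=1,\dots,N$, choose $\ell_{ij}\in(0,1/\kappa)$ so that these numbers, together with $1$ and $\sqrt2$, are linearly independent over the rationals. Put $\ell'_{ij}:=\lambda_i-(\kappa-1)\ell_{ij}>0$. The state is $x=(y,s)$, where $s$ collects all $s_{ij}$ and $s'_{ij}$, and
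$$\dot y_i=-(a_i-p)y_i+u_i,\qquad\dot s_{ij}=-\ell_{ij}s_{ij},\qquad\dot s'_{ij}=-\ell'_{ij}s'_{ij},$$
$$x^\top Qx=\sum_i(2pa_i-p^2)y_i^2+2p\sum_{i,j}\big(\ell_{ij}s_{ij}^2+\ell'_{ij}(s'_{ij})^2\big).$$
The function $p\|x\|^2$ has zero HJB residual. It therefore equals $H^*$, and $u=-py$ is optimal. Claim (a) holds with $k=\min\{a_i,\ell_{ij},\ell'_{ij}\}\,\|x\|^2$.

Next, the critic is constructed. The monomial $\zeta_{ij}:=s_{ij}^{\kappa-1}s'_{ij}$ has degree $\kappa$ and decays at the rate $\lambda_i$. For almost every tuple of initial states, all coordinates are nonzero and the two $N\times N$ matrices
$$Z_i:=\big(\zeta_{ij}(s^l(0))\big)_{l,j}$$
are invertible, since their determinants are nonzero polynomials.

For each $l$, choose $\xi^l(0)$ from $y^l(0)$ by Lemma 1(b). Let $X_i(s)$ be the linear combination of $\zeta_{i1},\dots,\zeta_{iN}$ with $X_i(s^l(0))=\xi_i^l(0)$ for all $l$. Then $X(s^l(t))=\xi^l(t)$ for all $t$. Set
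$$W:=p\|x\|^2-2y^\top X(s), \tag{15}$$
which has degree $D$.

The greedy input is $u=-py+X(s)$. By Lemma 1(a), it generates the signals (13) on each trajectory. Since $y^\top\xi<0$, it satisfies $z\le0$. By (3) applied to $H^*$, and by Lemma 1(a),
$$\dot W+r=\|\xi\|^2+\frac d{dt}\sum_i\frac{\xi_i^2}{2\lambda_i}=0 .$$
Thus $\mathcal H_W$ vanishes along the trajectories, and $C=W(x(0))$. Claim (c) follows from Lemma 1(b).

It remains to prove excitation of order $2\kappa-1=2D-3$, which is at least $D$. Let $F$ be a polynomial of degree at most $2\kappa-1$ with $F(0)=0$, constant on an interval of each trajectory. The trajectories are analytic in time and tend to zero, so $F$ vanishes along all of them.

Call a monomial in $s$ *reduced* if no $\zeta_{ij}$ divides it. No monomial of degree below $2\kappa$ is divisible by a product of two $\zeta_{ij}$, whether equal or distinct. Hence
$$F=\sum_{\nu\text{ reduced}}\nu(s)\Big[P_\nu(y)+\sum_{i,j}\zeta_{ij}(s)P_{\nu ij}(y)\Big] \tag{16}$$
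for some polynomials $P_\nu,P_{\nu ij}$. Along a trajectory, each bracket is a sum of exponentials with rates in $\mathcal L:=\mathbb Z+\sqrt2\,\mathbb Z$.

Let $\nu$ have exponents $h_{ij},h'_{ij}$ in $s_{ij},s'_{ij}$. It is a nonzero exponential whose rate, modulo $\mathcal L$, is
$$\sum_{i,j}\big(h_{ij}-(\kappa-1)h'_{ij}\big)\ell_{ij}.$$
If two monomials have the same rate modulo $\mathcal L$, rational independence shows that their exponent pairs differ by integer multiples of $(\kappa-1,1)$. A nonzero multiple would make one of them divisible by some $\zeta_{ij}$. So distinct reduced monomials have distinct rates modulo $\mathcal L$, and every bracket in (16) vanishes along every trajectory.

On trajectory $l$, one has $\zeta_{ij}=(Z_i)_{lj}\,\xi_i^l(t)/\xi_i^l(0)$. Lemma 1(c) now gives
$$P_\nu=0,\qquad\sum_j(Z_i)_{lj}P_{\nu ij}=0\quad\text{for all }i,l .$$
Since $Z_1$ and $Z_2$ are invertible, $F=0$. ∎

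**Remark 2.** For $N=1$, four states suffice. Take $\dot s_i=-(\lambda_i/\kappa)s_i$ and $\zeta_i=s_i^\kappa$, with $Q$ formed from these rates as before. The reduced monomials are $s_1^{h_1}s_2^{h_2}$ with $h_1,h_2<\kappa$. Their rates are again distinct modulo $\mathcal L$, and the rest of the proof is unchanged.

**Remark 3.** For $N=1$, the first window can be supplied by a nominal controller. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to one on $x([0,T])$ and supported in the open set $\{y^\top X(s)<0\}$. Then $v=-py+\chi X$ satisfies Assumption 1 and produces the required data.

### D. Robustness analysis

The constructions above use exact identities. Their effect on the cost, however, survives small errors.

**Theorem 5.** *Let $\bar w^\top\varphi$ be self-confirming on a single trajectory $(\bar x,\bar u)$, and let $t_1>T$. There are $\varepsilon_0,L>0$ with the following property. For $0\le\varepsilon\le\varepsilon_0$, every $\varepsilon$-accurate run with $\|x(0)-\bar x(0)\|\le\varepsilon$ and $\|u-\bar u\|\le\varepsilon$ on $[0,T)$ satisfies*
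$$\|x-\bar x\|+\|u-\bar u\|\le L\varepsilon\qquad\text{on }[0,t_1].$$
*This remains true if $f,g$ are replaced, in both the plant and the scheme, by continuous functions that differ from them by at most $\varepsilon$ within distance one of $\bar x([0,t_1])$.*

*Proof.* Write $\psi:=\dot\varphi$ and
$$\Gamma(t):=\int_{t-T}^t\psi\psi^\top d\tau,\qquad\pi(t):=\int_{t-T}^t\psi r\,d\tau .$$
Bars denote the same quantities on the reference trajectory. By excitation and compactness, $\bar\Gamma\succeq\delta I$ on $[T,t_1]$ for some $\delta>0$. Moreover, $\bar w=-\bar\Gamma^{-1}\bar\pi$. Define the absolutely continuous function
$$\Delta(t):=\varepsilon+\int_0^t\big(\|\dot x-\dot{\bar x}\|+\|\psi\psi^\top-\bar\psi\bar\psi^\top\|+\|\psi r-\bar\psi\bar r\|\big)\,d\tau .$$
It bounds each of $\|x-\bar x\|$, $\|\Gamma-\bar\Gamma\|$ and $\|\pi-\bar\pi\|$.

Consider $t\in[T,t_1]$ with $\Delta(t)\le\Delta_0$. The small constant $\Delta_0>0$ and the constants in the estimates below are independent of $\varepsilon$ and of the run. For $\Delta_0\le\delta/2$, one has $\Gamma\succeq\delta I/2$ and $w^*=-\Gamma^{-1}\pi$. Hence $\|w-\bar w\|=O(\Delta)$.

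Let $u_0$ be the greedy input for $w^\top\varphi$ at $x(t)$. Then $\|u_0-\bar u\|=O(\Delta)$. Since $z(\bar x,\bar u)\le0$, a small enough $\Delta_0$ ensures $z(x,u_0)\le\gamma/2$. Thus $z(x,u_0)-\gamma$ stays in a fixed compact set of negative numbers.

Up to a constant, the objective in (6) is $\|u-u_0\|^2+\mu B(z-\gamma)$. Comparing its values at $u^*$ and $u_0$, and using the convexity of $B$, gives
$$\|u^*-u_0\|\le\mu\,\big|B'(z(x,u_0)-\gamma)\big|\,\|g^\top V_x\|=O(\varepsilon).$$
Consequently, $\|u-\bar u\|=O(\Delta)$. On $[0,T)$ this holds by hypothesis.

The integrand in the definition of $\Delta$ is therefore $O(\Delta)$ as long as $\Delta\le\Delta_0$. Perturbing $f$ and $g$ adds only terms of order $\varepsilon\le\Delta$. By Gronwall's inequality, $\Delta(t)\le\varepsilon e^{L_1t}$ for some constant $L_1$, until $\Delta$ reaches $\Delta_0$. For $\varepsilon_0<\Delta_0e^{-L_1t_1}$ this does not happen on $[0,t_1]$, and the claim follows. ∎

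Taking $\varepsilon=0$ shows that a self-confirming trajectory is the *only* exact continuation of its first window. A nominal controller therefore needs to be poor only briefly in order to mislead the scheme for the whole transient.

**Corollary 1.** *For all $M>1$, $T>0$ and $\gamma>0$, there are a planar plant with two inputs and a nominal controller, satisfying Assumption 1 with $V=H^*$, such that the following holds.*

*(a) The nominal cost is at most $(1+1/M)H^*(x_0)$ for every $x_0$.*

*(b) For every real-analytic regressor whose span contains the quadratic forms, there are $\varepsilon>0$, $t_1>T$ and a nonempty open set of initial states from which every $\varepsilon$-accurate run on $[0,t_1]$ accumulates a cost above $MH^*(x_0)$.*

*Proof.* Take (9) with an irrational $b>M+2$. Multiplying $f$ and $g$ by $\lambda>0$ rescales time. It divides all costs, as well as $H^*$ and $W$, by $\lambda$, and $V$ is rescaled likewise. Self-confirmation is preserved, and the window corresponds to $\lambda T$ units of the original time. It may thus be assumed that $6b^3T\le1/M$.

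Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[e^{-bT},1]$ and supported in $[e^{-2bT},e^{bT}]$. Use the nominal controller
$$v_\chi:=-x+\chi(\|x\|)\,(v+x).$$
Under it, $1\le-\dot\rho/\rho<b$. So Assumption 1 holds, and every trajectory spends at most $3bT$ time units in the support of $\chi$. Also
$$\|v+x\|^2=2b(c-1)\rho^2\le2b^2\rho^2 .$$
By (4), the nominal cost is at most $(1+6b^3T)\|x_0\|^2$, which proves (a).

If $\|x_0\|=1$, then $\chi=1$ throughout the first window. The data are therefore those of Theorem 1, whose trajectory has cost above $M$ by (8). Choose $t_1$ so that its cost on $[0,t_1]$ already exceeds $M$. Claim (b) follows from Theorem 5 and the continuous dependence of the first window on $x_0$. ∎

## V. Case study and discussion

Take the four-state plant of Remark 2 with $D=3$ and $p=10^{-3}$:
$$\dot y_1=-(2\sqrt2-1-p)y_1+u_1,\qquad\dot y_2=-(2-\sqrt2-p)y_2+u_2,$$
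$$\dot s_1=-s_1/2,\qquad\dot s_2=-s_2/\sqrt2 .$$
The states $s_1,s_2$ are irrelevant to the optimal input $u=-py$. Start from
$$s(0)=(1,1)^\top,\qquad y(0)=(\alpha+\beta_1,\,-\alpha-\beta_2)^\top\approx(2.237,\,-2.664)^\top .$$
The critic (15) and its HJB residual are
$$W=p\|x\|^2-2y_1s_1^2-2y_2s_2^2,\qquad\mathcal H_W=4\sqrt2\,y_1s_1^2+4y_2s_2^2-s_1^4-s_2^4 .$$
The greedy trajectory lies in the zero set of this quartic, but in the zero set of no nonzero polynomial of lower degree. Every window therefore determines all 34 weights of the cubic critic uniquely, with zero Bellman error. Nevertheless,
$$H^*(x_0)\approx0.0141,\qquad C=H^*(x_0)+\tfrac12+\tfrac1{2\sqrt2}\approx0.868 .$$
The ratio exceeds 61, whereas the input $u=0$ is within $0.1\%$ of the optimum.

The cause is that the Bellman error is affine in the weights only while the input is held fixed. Once the input is greedy, the error contains products of feature gradients. Exciting the regressor does not ensure that these products are excited.

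The results have the following limits.

- They concern schemes without probing noise. They also do not cover methods that evaluate the Bellman error away from the trajectory [13].
- The tolerance in Theorem 5 depends on the regressor and may be very small. No attraction from arbitrary initial data is claimed.
- The linear examples have uncontrollable stable modes and an indefinite critic. The nonlinear example has neither.

Controllable pairs are dense, and the Riccati solution is continuous at stabilizable pairs. Theorem 5 thus transfers the large cost ratios to controllable linear plants when the first window is filled with $\bar u$. Whether a suboptimal, exactly self-confirming critic exists for the full polynomial regressor on a controllable or single-input linear plant is not settled here.

## VI. Conclusion

Accurate solution of the actor and critic problems of [1] implies neither near-optimality nor an improvement over the nominal controller. This remains so when the critic contains the optimal value function, every window is exciting, and the Lyapunov function is the optimal value function itself. For stabilizable linear plants and polynomial critics of degree $D\ge3$, zero Bellman error along bounded greedy trajectories certifies optimality at excitation order $2D-2$, and in general at no lower order. For continuously differentiable nonlinear plants, no order suffices in general.

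## References

[1] T. Göhrt, P. Osinenko, and S. Streif, "Adaptive dynamic programming using Lyapunov function constraints," arXiv:2610.12110.

[2] D. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, pp. 114–115, 1968.

[3] D. Vrabie, O. Pastravanu, M. Abu-Khalaf, and F. L. Lewis, "Adaptive optimal control for continuous-time linear systems based on policy iteration," *Automatica*, vol. 45, pp. 477–484, 2009.

[4] K. G. Vamvoudakis and F. L. Lewis, "Online actor-critic algorithm to solve the continuous-time infinite horizon optimal control problem," *Automatica*, vol. 46, pp. 878–888, 2010.

[5] H. Modares, F. L. Lewis, and M.-B. Naghibi-Sistani, "Integral reinforcement learning and experience replay for adaptive optimal control of partially-unknown constrained-input continuous-time systems," *Automatica*, vol. 50, pp. 193–202, 2014.

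[6] M. Fairbank, "Reinforcement learning by value gradients," arXiv:0803.3539, 2008.

[7] S. Fujimoto, D. Meger, D. Precup, O. Nachum, and S. S. Gu, "Why should I trust you, Bellman? The Bellman error is a poor replacement for value error," in *Proc. ICML*, 2022.

[8] V. Borkar and P. Varaiya, "Adaptive control of Markov chains, I: Finite parameter set," *IEEE Trans. Autom. Control*, vol. 24, pp. 953–957, 1979.

[9] D. Lee and H. Yang, "Bellman residual minimization for control: Geometry, stationarity, and convergence," arXiv:2601.18840, 2026.

[10] H. You, L. Molu, and I. Abraham, "Is Bellman equation enough for learning control?" arXiv:2503.02171, 2025.

[11] V. Nevistić and J. A. Primbs, "Constrained nonlinear optimal control: A converse HJB approach," Tech. Rep., California Institute of Technology, 1996.

[12] D. Fudenberg and D. K. Levine, "Self-confirming equilibrium," *Econometrica*, vol. 61, pp. 523–545, 1993.

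[13] R. Kamalapurkar, P. Walters, and W. E. Dixon, "Model-based reinforcement learning for approximate optimal regulation," *Automatica*, vol. 64, pp. 94–104, 2016.
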